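# Rank-One Materials in Free Material Optimization with Fundamental Eigenfrequency Constraints

Claude

*Autonomous unpublished manuscript*

**Keywords.** material optimization, eigenfrequency constraints, pentamode materials, Korn inequality, convex integration

**AMS subject classifications.** 74B05, 74P05, 74Q15, 49J45

**Abstract**

This paper asks whether an elastic body whose stiffness tensor has rank one at every point can have a positive fundamental eigenfrequency. The tensors are bounded and measurable, and the mass density is their trace. In the plane the answer is negative, and in space it is positive. In space, every uniformly positive design obeying the Cauchy relations can be approximated, in compliance and in each eigenvalue, by designs with the same density and a single fibre direction at each point. The direction fields can have any Hölder exponent below $1/24$, but no exponent above $1/2$. Under a strict feasibility assumption, this yields an exact convex relaxation of the spatial problem for single-fibre designs.

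## 1 Introduction

In free material optimization (FMO) the whole stiffness tensor is designed at each point of a body. For a single static load the optimal tensor can be taken of rank one, since all stiffness is spent on the one strain that occurs [3]. Such materials are called bimodes in the plane and pentamodes in space. They are the basic building blocks in the realization of elasticity tensors [14, 15]; for recent work on realizability in FMO, see [22].

Stingl, Kočvara and Leugering [21] added a lower bound on the fundamental eigenfrequency to the FMO model. To motivate their choice of the trace as mass density, they assume that the optimal planar material still has rank one [21, Section 2]. This raises a question that we have not found in the literature: *can a rank-one design satisfy an eigenfrequency constraint at all?*

For constant tensors it cannot, because one strain component does not control a vector field. However, FMO designs are only measurable. Freezing the coefficients on a ball of radius $r$ then leaves an error $o(r^{-2})$ in the Rayleigh quotient, which decides nothing.

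The answer depends on the dimension. In Section 3 we show that every nonzero bounded planar rank-one design has fundamental eigenfrequency zero. In Section 4 we construct, on any bounded Lipschitz domain $\Omega\subset\mathbb R^3$, a Hölder continuous unit vector field $\tau$ such that
$$\|u\|_{H^{3/4}(\Omega)}\le C\,\|\tau\cdot e(u)\tau\|_{L^2(\Omega)}$$
for all displacements vanishing on a given open part of the boundary. Thus one normal strain per point controls the whole displacement. Such fields also reproduce the compliance and the eigenvalues of any uniformly positive mixture of fibres, to any accuracy and with no additional material. In Section 5 we show that Hölder exponents above $1/2$ are impossible.

The closest earlier results concern homogenization. Schulgasser [20] and Avellaneda and Milton [2] attain Voigt bounds for polycrystals by lamination, and Lemma 4.5 uses their idea. Camar-Eddine and Seppecher [4] characterize the limits of nondegenerate materials of unbounded contrast. These results describe limit energies and give no coercivity for an individual design that is degenerate everywhere. We obtain coercivity by an iteration in the manner of Nash [18] and De Lellis and Székelyhidi [9]. It uses the disjoint "Mikado" pipes of [8], which were applied to linear equations in [16]. Here one direction field has to serve all loads simultaneously.

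In the plane, Theorem 3.2 is related to the preservation of rank-one structure under homogenization found by Grabovsky and Milton [11]. Our localization on level sets is inspired by [1]; for the contrasting behavior of divergence equations in space, compare [7]. Section 5 uses the commutator technique of [5].

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle=\operatorname{Tr}(AB)$. Stiffness tensors are symmetric operators on $\mathbb S^n$, ordered by $\succcurlyeq$. For a vector $d$ we put $d^{\otimes2}=dd^\top$ and $d^{\otimes4}=d^{\otimes2}\otimes d^{\otimes2}$. The norm of $L^2(\Omega)$ is $\|\cdot\|$.

## 2 The mathematical model

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, and let $\Gamma_0\subset\partial\Omega$ be nonempty and relatively open. Put
$$\mathcal V=\{u\in H^1(\Omega)^n\mid u=0\text{ on }\Gamma_0\},\qquad e(u)=\tfrac12(\nabla u+\nabla u^\top).$$
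A *design* is a bounded measurable field $E$ of positive semidefinite stiffness tensors. Its density is $\rho_E=\operatorname{Tr}E$, and its stiffness and mass forms are
$$a_E(u)=\int_\Omega\langle Ee(u),e(u)\rangle,\qquad b_E(u)=\int_\Omega\rho_E|u|^2 .$$
The compliance for a load $f\in L^2(\partial\Omega)^n$ and the squared fundamental eigenfrequency are
$$c(E)=\sup_{u\in\mathcal V}\Big\{2\int_{\partial\Omega}f\cdot u-a_E(u)\Big\},\qquad 
\lambda_{\min}(E)=\inf_{u\in\mathcal V,\ b_E(u)>0}\frac{a_E(u)}{b_E(u)}.$$
We do not assume that these values are attained. If $\rho_E$ has a positive lower bound, $\lambda_k(E)$ denotes the $k$-th min-max value of $a_E/b_E$ on $\mathcal V$, so that $\lambda_1=\lambda_{\min}$.

Given $0\le\underline\rho\le\overline\rho<\infty$ and $\bar v>0$, let $\mathcal E$ consist of the designs with $\underline\rho\le\rho_E\le\overline\rho$ and $\int_\Omega\rho_E=\bar v$. For $\hat\lambda>0$, problem (13) of [21] reads
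$$\inf_{E\in\mathcal E}c(E)\quad\text{subject to}\quad\lambda_{\min}(E)\ge\hat\lambda. \tag{1}$$

**Definition 2.1.** A design $E$ is called

- a *rank-one design* if $E=S\otimes S$ with $S\in L^\infty(\Omega;\mathbb S^n)$, where $S$ may vanish in part of $\Omega$;
- a *fibre design* if $E=\rho_E\,\tau^{\otimes4}$ with a unit vector field $\tau$;
- a *Cauchy design* if $E_{ijkl}$ is symmetric in all four indices;
- *uniformly positive* if $E\succcurlyeq\epsilon I$ a.e. for some $\epsilon>0$.

Fibre designs are both rank-one and Cauchy designs. For $n=3$, full symmetry amounts to six linear equations, the Cauchy relations.

Our negative results use the fact that a feasible design carries every body force.

**Lemma 2.2.** *Let $\lambda_{\min}(E)\ge\hat\lambda>0$ and $g\in L^2(\Omega)^n$. There is a stress $\sigma_g=E^{1/2}\xi_g$ such that*
$$\int_\Omega\langle\sigma_g,e(u)\rangle=\int_\Omega\rho_E\,g\cdot u\quad\forall u\in\mathcal V,\qquad
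\int_\Omega\frac{|\sigma_g|^2}{\rho_E}\le\|\xi_g\|^2\le\frac1{\hat\lambda}\int_\Omega\rho_E|g|^2, \tag{2}$$
*where $0/0=0$.*

*Proof.* We have $|\int\rho_Eg\cdot u|\le(\hat\lambda^{-1}\int\rho_E|g|^2)^{1/2}\|E^{1/2}e(u)\|$. The Riesz theorem gives $\xi_g$, and $E\preccurlyeq\rho_EI$ gives the remaining inequality. □

## 3 The planar case

**Theorem 3.1.** *Let $n=2$. Suppose that a design $E$ has rank at most one a.e. in an open set $U\subset\Omega$ with $\int_U\rho_E>0$. Then $\lambda_{\min}(E)=0$.*

We use the following theorem of Pakzad [19]. Let $B$ be a disc, and let $\Psi\in H^1(B)^2$ have an a.e. symmetric and singular gradient. Then $\Psi$ is continuous in $B$. Moreover, for each $x\in B$, it is constant either near $x$ or on a chord of $B$ through $x$.

*Proof.* Write $E=S\otimes S$ in $U$, and suppose that $\lambda_{\min}(E)\ge\hat\lambda>0$. Choose a closed disc $B_0\subset U$ of positive mass and apply Lemma 2.2 to $g=1_{B_0}e_1$. In $U$ we have $\sigma_g=pS$ with $p\in L^2$.

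Test (2) with a field in $C_c^\infty(U)^2$ that equals $e_1$ near $B_0$. This shows that $pS$ does not vanish identically in $U\setminus B_0$. Hence $pS$ is divergence free and not identically zero on some disc $B\subset U\setminus B_0$. The rows of its cofactor matrix are curl free, so there is $\Psi\in H^1(B)^2$ with
$$\nabla\Psi=p\operatorname{cof}S,\qquad (\nabla\Psi)S=p\det S\;I. \tag{3}$$

*Case 1: the set $A=\{\det\nabla\Psi\ne0\}$ has positive measure.* Choose a smaller concentric disc $B'$ with $|A\cap B'|>0$ such that the trace of $\Psi$ on $\partial B'$ is absolutely continuous. Then $N=\Psi(\partial B')$ is a compact null set. By the area formula, $\Psi(x)\notin N$ for a.e. $x\in A$. Therefore some closed disc $B''\subset\mathbb R^2\setminus N$ satisfies $|A\cap B'\cap\Psi^{-1}(B'')|>0$.

Take a divergence-free $G\in C_c^\infty(\mathbb R^2\setminus N)^2$ with $G=e_1$ on $B''$. Then $u=G(\Psi)$ belongs to $H_0^1(B')^2$, and (3) gives
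$$\langle S,e(u)\rangle=p\det S\,(\operatorname{div}G)(\Psi)=0.$$
Extended by zero, $u$ has $a_E(u)=0<b_E(u)$, a contradiction.

*Case 2: $\det\nabla\Psi=0$ a.e.* Now $p\det S=0$, so $(\nabla\Psi)S=0$. Let $F\ne\emptyset$ be the set of points near which $\Psi$ is not constant. Call a chord on which $\Psi$ is constant a ruling.

Every $x\in F$ is a limit of points $x_j\in F$ with $\Psi(x_j)\ne\Psi(x)$, since otherwise $\nabla\Psi=0$ a.e. near $x$. Rulings through the $x_j$ cannot meet a ruling through $x$ inside $B$, so they converge to it. It follows that the ruling through $x$ is unique and contained in $F$. Thus the rulings in $F$ are pairwise disjoint, and their direction is continuous on $F$.

Choose coordinates such that $0\in F$ and its ruling is horizontal. There is $r>0$ such that, for small $y$ with $(0,y)\in F$, the ruling through $(0,y)$ contains the points
$$x=(t,\,y+tk(y)),\qquad|t|\le r.$$
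By disjointness, $k$ is Lipschitz with constant $1/r$. Extend it to $\mathbb R$ with the same constant. Then $(t,y)$ are bi-Lipschitz coordinates for $|t|<r/2$.

In a small coordinate square $O$ about $0$, each line $y=\text{const}$ is either part of a ruling or disjoint from $F$. In both cases $\Psi$ is constant on it. Hence $\Psi_2=h(y)$ in $O$, with $h\in H^1$. Put $d=(1,k(y))$ and $\nu=(-k(y),1)$. Since $\nabla\Psi$ is symmetric and annihilates $d$, we have
$$\nabla\Psi=\beta\,\nu^{\otimes2},\qquad pS=\beta\,d^{\otimes2}.$$
The set $A=\{\beta\ne0\}$ coincides a.e. with $\{h'(y)\ne0\}$. It has positive measure in every neighborhood of $0$.

Let $\phi=\chi\nu$, where $\chi\in C_c^\infty(O)$ and $\chi(0)=1$. Then $d\cdot e(\phi)d=0$, so $\langle S,e(\phi)\rangle=0$ on $A$. As $S\nabla\Psi_2=0$, the test fields $G(\Psi_2)\phi$ with $G\in C_c^\infty(\mathbb R)$ give
$$\hat\lambda\int_O G(\Psi_2)^2\rho_E|\phi|^2\le\int_O G(\Psi_2)^2\langle S,e(\phi)\rangle^2 .$$
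This compares two finite measures on $\mathbb R$, so it holds for all bounded Borel functions $G$.

Let $G$ be the indicator of $\mathbb R\setminus N$, where $N$ is a Borel null set containing $h(\{h'=0\})$. Since $h'=0$ a.e. on $h^{-1}(N)$, we have $G(\Psi_2)=1_A$ a.e. The right side is then zero and the left side is positive, a contradiction. □

The obstruction persists under small regularizations.

**Theorem 3.2.** *Let $n=2$. There is $\gamma>0$, depending on the data of (1), such that for every feasible design the second largest eigenvalue of $E(x)$ has essential supremum at least $\gamma$.*

*Proof.* Suppose that these essential suprema tend to zero along feasible designs $E_m$. Let $g$ range over a countable dense subset of $L^2(\Omega)^2$, and let $\sigma_g^m$ be the stresses of Lemma 2.2. Along a subsequence, $\rho_{E_m}\to\rho$ weakly-$*$ and $\sigma_g^m\to\sigma_g$ weakly for every $g$. We have $\int\rho=\bar v$, and the equation in (2) passes to the limit. By convexity, so does the bound $\int|\sigma_g|^2/\rho\le\hat\lambda^{-1}\int\rho|g|^2$.

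Up to an error tending to zero in $L^2$, each $\sigma_g^m$ is parallel to a fixed leading eigenvector of $E_m$. Hence $\det(\sigma_g^mz,\sigma_h^mz)\to0$ in $L^1$ for all $g,h$ and $z\in\mathbb R^2$. The divergences of the stresses are bounded in $L^2$, so the div-curl lemma [17] gives $\det(\sigma_gz,\sigma_hz)=0$.

The coefficients of this quadratic form in $z$ are the three $2\times2$ minors of the pair $\sigma_g,\sigma_h\in\mathbb S^2\cong\mathbb R^3$. Therefore all $\sigma_g$ are pointwise multiples of one measurable field $S$ with $|S|=1$. For $E=\rho\,S\otimes S$ we obtain
$$\Big(\int\rho\,g\cdot u\Big)^2\le\hat\lambda^{-1}a_E(u)\int\rho|g|^2\qquad\forall u\in\mathcal V.$$
Letting $g\to u$ gives $\lambda_{\min}(E)\ge\hat\lambda$, contrary to Theorem 3.1. □

**Remark 3.3.** No feasible planar design thus satisfies the rank-one assumption of [21]. The assumption only motivates the mass law there, so the analysis of (1) is not affected. Rank two can suffice: if $\Gamma_0=\partial\Omega$, the Poincaré inequality gives $\lambda_{\min}(e_1^{\otimes4}+e_2^{\otimes4})>0$.

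## 4 The spatial case and the exact relaxation

In this section $n=3$, and $0<\alpha<1/24$ is fixed.

**Theorem 4.1.** *Let $E$ be a uniformly positive Cauchy design. There are unit vector fields $\tau_m\in C^\alpha(\overline\Omega)^3$ such that the fibre designs $E_m=\rho_E\,\tau_m^{\otimes4}$ have the following properties:*

*a) $\|u\|_{H^{3/4}(\Omega)}^2\le C\,a_{E_m}(u)$ for all $u\in\mathcal V$, with $C$ independent of $m$;*

*b) $E_m\to E$ weakly-$*$;*

*c) $c(E_m)\to c(E)$ for every load $f$, and $\lambda_k(E_m)\to\lambda_k(E)$ for every $k$.*

An example of such an $E$ is $E_{\rm iso}$, the average of $d^{\otimes4}$ over the unit sphere. It has trace one and gives the inequality stated in the introduction.

The idea is to make every stress uniaxial along one common direction field by adding self-stresses. Let $\mathcal Z$ be the space of divergence-free fields in $C_c^\infty(\Omega;\mathbb S^3)$, and let $\overline{\mathcal Z}$ be its $L^2$-closure. These fields are orthogonal to $e(u)$ for all $u\in H^1(\Omega)^3$. For constant vectors $d,\nu$ and $\Phi\in C_c^\infty(\Omega)$, differentiation shows that the Airy field
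$$\mathcal A_{d,\nu}\Phi=\partial_\nu^2\Phi\;d^{\otimes2}-\partial_\nu\partial_d\Phi\,(d\nu^\top+\nu d^\top)+\partial_d^2\Phi\;\nu^{\otimes2}$$
belongs to $\mathcal Z$.

Let $X$ be the space of fields in $H^{1/4}(\mathbb R^3;\mathbb S^3)$ vanishing outside $\Omega$, normed so that $\|\sigma\|\le\|\sigma\|_X$. We describe directions by slopes $w:\mathbb R^3\to\mathbb R^2$, and we measure the failure of a stress to be uniaxial by
$$D(\sigma,w)=\big\|\operatorname{dist}\big(\sigma,\ \mathbb R\,(w,1)^{\otimes2}\big)\big\|.$$
The main step removes this defect exactly. Its proof is given in Appendix A.

**Proposition 4.2.** *For $W>0$ and $0<\gamma\le1$ there is a constant $C_{W,\gamma}$ with the following property. Let $w_1$ be Lipschitz with $|w_1|\le W$, and let $\mathcal B\subset X$ be bounded. Then there is $w\in C^\alpha(\mathbb R^3)^2$ such that for every $\sigma\in\mathcal B$ some $\hat\sigma\in\sigma+\overline{\mathcal Z}$ satisfies*
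$$D(\hat\sigma,w)=0,\qquad\|\hat\sigma-\sigma\|\le\gamma(1+\|\sigma\|)+C_{W,\gamma}D(\sigma,w_1).$$

It is essential that $C_{W,\gamma}$ depends neither on $\mathcal B$ nor on the Lipschitz constant of $w_1$. We also need three lemmas. The first is a form of Korn's inequality and is proved in Appendix B.

**Lemma 4.3.** *For $u\in\mathcal V$ we have $\|u\|_{H^{3/4}(\Omega)}\le C\sup_{\|\sigma\|_X\le1}\int_\Omega\langle\sigma,e(u)\rangle$.*

The second is known; compare [10].

**Lemma 4.4.** *In three dimensions, a fully symmetric positive semidefinite tensor $G$ of trace one is a convex combination of tensors $d^{\otimes4}$ with $|d|=1$.*

*Proof.* These tensors generate a closed convex cone. If $G$ lay outside it, some fully symmetric $T$ would satisfy $\langle T,G\rangle<0$ and $\langle T,d^{\otimes4}\rangle\ge0$ for all $d$. By Hilbert's theorem [12], a nonnegative ternary quartic form is a sum of squares of quadratic forms. Thus $\langle T,d^{\otimes4}\rangle=\sum_i\langle A_i,d^{\otimes2}\rangle^2$. Full symmetry gives $\langle T,G\rangle=\sum_i\langle GA_i,A_i\rangle\ge0$, a contradiction. Taking traces shows that the weights sum to one. □

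Call a bounded sequence $(g_N)$ in $L^\infty(\Omega)$ *$d$-negligible* if $g_N\to0$ weakly-$*$ and $\operatorname{dist}_{L^2}(qg_Nd^{\otimes2},\mathcal Z)\to0$ for every $q\in L^2(\Omega)$.

**Lemma 4.5.** *Let $d_1,\dots,d_J$ be unit vectors, and let $\theta_j\ge0$ be simple functions with sum one. There are measurable partitions of $\Omega$, with indicators $\chi_1^N,\dots,\chi_J^N$, such that $\chi_j^N-\theta_j$ is $d_j$-negligible for each $j$.*

*Proof.* Negligibility is preserved by sums and by multiplication with a fixed bounded function. We may therefore assume that the $\theta_j$ are constant. For uniformly bounded sequences it suffices to test countably many $q$, so diagonal arguments are available.

Let $\nu\perp d$ be a unit vector, and let $h$ be bounded and periodic with mean zero. Then $h(N\nu\cdot x)$ is $d$-negligible. Indeed, for smooth $h$ and $q\in C_c^\infty(\Omega)$, take a periodic $H$ with $H''=h$. Then
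$$\mathcal A_{d,\nu}\big(N^{-2}qH(N\nu\cdot x)\big)=q\,h(N\nu\cdot x)\,d^{\otimes2}+O(1/N).$$
The general case follows by approximating first $q$ and then $h$ in $L^2$.

We now use induction on $J$. Put $s=\theta_J$; the case $s=1$ is trivial. Let $\tilde\chi_j^N$ be partitions for the weights $\theta_j/(1-s)$, $j<J$. Since $n=3$, there are unit vectors $\nu_j$ orthogonal to both $d_j$ and $d_J$. Take a periodic indicator $h$ with mean $s$, put $h_j=h(M\nu_j\cdot x)$, and define
$$\chi_j^N=\tilde\chi_j^N(1-h_j)\quad(j<J),\qquad\chi_J^N=\sum_{j<J}\tilde\chi_j^Nh_j.$$
Then
$$\chi_j^N-\theta_j=\big[(1-s)\tilde\chi_j^N-\theta_j\big]-\tilde\chi_j^N(h_j-s),\qquad \chi_J^N-s=\sum_{j<J}\tilde\chi_j^N(h_j-s).$$
The assertion follows if $M=M(N)$ grows fast enough. □

These results combine to a bound on the complementary energy.

**Proposition 4.6.** *Let $E$ be as in Theorem 4.1 and $\rho=\rho_E$. For every $\gamma>0$ there is a unit field $\tau\in C^\alpha(\overline\Omega)^3$ such that*
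$$\int_\Omega\langle\sigma,e(u)\rangle\le\big(\|E^{-1/2}\sigma\|+\gamma\|\sigma\|_X\big)\,a_{\rho\tau^{\otimes4}}(u)^{1/2}\qquad\forall\sigma\in X,\ u\in\mathcal V. \tag{4}$$

*Proof.* It suffices to prove (4) for $\gamma\le1/2$ with $C\gamma$ in place of $\gamma$, where $C$ depends only on $E$.

By Lemma 4.4 and uniform approximation of $E/\rho$, there is a field $G=\sum_j\theta_jd_j^{\otimes4}$, with $\theta_j,d_j$ as in Lemma 4.5, such that $\rho G\succcurlyeq(1-\gamma)E$. After sign changes and a small perturbation, we may assume that each $d_j$ is a positive multiple of some $(w^j,1)$. Put $W=1+\max_j|w^j|$ and $\vartheta=\gamma/(1+C_{W,\gamma})$.

The unit ball of $X$ is compact in $L^2$, so it contains a finite $\vartheta$-net $\{\sigma^i\}$ for that norm. The functions $q_j^i=\rho\langle d_j^{\otimes2},(\rho G)^{-1}\sigma^i\rangle$ satisfy
$$\sigma^i=\sum_j\theta_jq_j^i\,d_j^{\otimes2},\qquad\int_\Omega\sum_j\frac{\theta_j(q_j^i)^2}{\rho}=\|(\rho G)^{-1/2}\sigma^i\|^2 .$$
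Take a partition from Lemma 4.5 with $N$ large, and set $p^i=\sum_j\chi_j^Nq_j^i$ and $\tau_1=\sum_j\chi_j^Nd_j$. There are $Z^i\in\mathcal Z$ such that
$$\|\sigma^i+Z^i-p^i\tau_1^{\otimes2}\|<\vartheta,\qquad\|\rho^{-1/2}p^i\|\le\|E^{-1/2}\sigma^i\|+C\gamma .$$
Let $w_1$ be a sufficiently fine mollification of $\sum_j\chi_j^Nw^j$, extended by zero. By dominated convergence, these inequalities persist with $\tau_1=(w_1,1)/|(w_1,1)|$.

Apply Proposition 4.2 to the set of all $\sigma+Z^i$ with $\|\sigma\|_X\le1$, and put $\tau=(w,1)/|(w,1)|$. Given $\sigma$ with $\|\sigma\|_X=1$, choose $i$ with $\|\sigma-\sigma^i\|\le\vartheta$. Then $D(\sigma+Z^i,w_1)\le2\vartheta$ and $\|\sigma+Z^i\|\le C$. We obtain a field $p\,\tau^{\otimes2}\in\sigma+\overline{\mathcal Z}$ within $C\gamma$ of $p^i\tau_1^{\otimes2}$. Consequently
$$\int_\Omega\langle\sigma,e(u)\rangle=\int_\Omega p\;\tau\cdot e(u)\tau,\qquad\|\rho^{-1/2}p\|\le\|E^{-1/2}\sigma\|+C\gamma .$$
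The Cauchy–Schwarz inequality completes the proof. □

*Proof of Theorem 4.1.* Let $\tau_m$ be given by Proposition 4.6 with $\gamma=1/m$. Assertion a) follows from (4) and Lemma 4.3.

Consider fields $u_m\in\mathcal V$ with bounded energies $a_{E_m}(u_m)$. By a), a subsequence converges to some $u$, weakly in $H^{3/4}(\Omega)$ and strongly in $L^2(\Omega)$ and $L^2(\partial\Omega)$. For $\sigma\in C_c^\infty(\Omega;\mathbb S^3)$, inequality (4) gives
$$-\int_\Omega u\cdot\operatorname{div}\sigma\le\|E^{-1/2}\sigma\|\,\liminf a_{E_m}(u_m)^{1/2}.$$
Hence $e(u)\in L^2$, and Korn's theorem gives $u\in H^1$. Therefore
$$u\in\mathcal V,\qquad a_E(u)\le\liminf a_{E_m}(u_m). \tag{5}$$

Let $E'$ be a weak-$*$ limit point of $(E_m)$. It is fully symmetric and has trace $\rho_E$. Applying (5) to constant sequences shows that $a_E\le a_{E'}$. Insert $u=N^{-1}\varphi\sin(Nd\cdot x)\,d$ with $\varphi\in C_c^\infty(\Omega)$, and let $N\to\infty$. It follows that the quartic $d\mapsto\langle(E'-E)d^{\otimes2},d^{\otimes2}\rangle$ is nonnegative at a.e. point. Its spherical mean is $\frac15\operatorname{Tr}(E'-E)=0$, so it vanishes. By full symmetry $E'=E$, which proves b).

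Using fixed test fields and fixed subspaces, we deduce from b) that
$$\liminf c(E_m)\ge c(E),\qquad\limsup\lambda_k(E_m)\le\lambda_k(E).$$
By a), near-maximizers in the definition of $c(E_m)$ have bounded energies. Thus (5) gives $\limsup c(E_m)\le c(E)$.

Finally, note that $b_{E_m}=b_E$. Take $b_E$-orthonormal bases of nearly optimal $k$-dimensional subspaces for $\lambda_k(E_m)$. Along a subsequence they converge in $L^2$ to a $b_E$-orthonormal system in $\mathcal V$. Applying (5) to each linear combination gives $\lambda_k(E)\le\liminf\lambda_k(E_m)$. □

The nonconvex restriction of (1) to fibre designs therefore has an exact convex relaxation. It is obtained by adding the six Cauchy relations to (1).

**Corollary 4.7.** *Suppose that $\mathcal E$ contains a uniformly positive Cauchy design $E^0$ with $\lambda_{\min}(E^0)>\hat\lambda$. Then the infimum of (1) over fibre designs with $\tau\in C^\alpha(\overline\Omega)^3$ equals its minimum over Cauchy designs.*

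*Proof.* The feasible Cauchy designs form a weakly-$*$ compact set on which $c$ is lower semicontinuous. Let $E$ be a minimizer. Fibre designs are Cauchy designs, so they cannot do better.

For $0<t<1$, the design $E^t=(1-t)E+tE^0$ is uniformly positive. It satisfies $\lambda_{\min}(E^t)>\hat\lambda$ and $c(E^t)\le c(E)/(1-t)$. Apply Theorem 4.1 to $E^t$ and let $t\to0$. □

Without the Cauchy relations, only a constant factor is lost.

**Corollary 4.8.** *Let $\underline\rho>0$, $E\in\mathcal E$ and $t>3$. There is a fibre design $E'$ with $C^\alpha$ directions such that*
$$\rho_{E'}=\rho_E,\qquad c(E')\le t\,c(E),\qquad\lambda_{\min}(E')\ge\lambda_{\min}(E)/t .$$

*Proof.* If $S=\sum_{i=1}^3s_id_i^{\otimes2}$ is a spectral decomposition, the Cauchy–Schwarz inequality gives $S\otimes S\preccurlyeq3\sum_is_i^2d_i^{\otimes4}$. Apply this to each term of a measurable spectral decomposition of $E$. We obtain a Cauchy design $\hat E$ with trace $\rho_E$ and $E\preccurlyeq3\hat E$. Now apply Theorem 4.1 to $(1-s)\hat E+s\rho_EE_{\rm iso}$ with small $s>0$. □

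## 5 The role of regularity

Roughness is necessary for all spatial rank-one designs, including those that are not made of fibres.

**Theorem 5.1.** *Let $n=3$. Suppose that on some ball $U\subset\Omega$ the density $\rho_E$ has a positive lower bound and $E=\rho_E\,S\otimes S$, where $|S|=1$ and $S\in C^\alpha(U;\mathbb S^3)$ with $1/2<\alpha\le1$. Then $\lambda_{\min}(E)=0$.*

*Proof.* Suppose first that $S(x_0)$ is invertible for some $x_0\in U$. On the unit ball $B$, consider the operators
$$T_r:H_0^1(B)^3\to L^2(B),\qquad T_ru=\langle S(x_0+r\,\cdot),e(u)\rangle.$$
The operator $T_0u=\operatorname{div}(S(x_0)u)$ has closed range of codimension one and an infinite-dimensional kernel. Since $T_r\to T_0$ in norm, stability of the semi-Fredholm index [13, Theorem IV.5.17] gives $\ker T_r\ne\{0\}$ for small $r$. Rescaling yields a displacement with zero energy and positive mass.

Otherwise, shrink $U$ so that $S$ has constant rank less than three and its nonzero eigenvalues stay away from zero. The orthogonal projection $\Pi$ onto $\ker S$ is then of class $C^\alpha$. After shrinking again, there is a unit field $\nu\in C^\alpha$ with $S\nu=0$.

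Suppose that $\lambda_{\min}(E)>0$. By Lemma 2.2, every $h\in L^2(U)^3$ equals $\operatorname{div}(pS)$ for some $p\in L^2(U)$. Let the subscript $\ell$ denote mollification at scale $\ell$, and put $m=(pS)_\ell\,\nu_\ell$. For $|x-y|\le\ell$ we have
$$S(y)\nu_\ell(x)=S(y)\big(\nu_\ell(x)-\nu(y)\big),\qquad\Pi(x)S(y)=\big(\Pi(x)-\Pi(y)\big)S(y).$$
Inserting these identities in the convolution gives, in $L^2_{\rm loc}(U)$,
$$m=O(\ell^\alpha),\qquad\Pi m=O(\ell^{2\alpha}).$$
In the same norm, $\nabla p_\ell=O(\ell^{-1})$ and $S\nabla p_\ell=h_\ell+O(\ell^{\alpha-1})$. Hence $(I-\Pi)\nabla p_\ell=O(\ell^{\alpha-1})$. Moreover, $(pS)_\ell-p_\ell S=O(\ell^\alpha)$ and $|\nabla\nu_\ell|\le C\ell^{\alpha-1}$, so
$$\operatorname{div}m=h_\ell\cdot\nu_\ell+p_\ell\langle S,e(\nu_\ell)\rangle+O(\ell^{2\alpha-1}).$$

Let $h',p',m'$ be a second such triple. Splitting with $\Pi$ shows that $m\cdot\nabla p'_\ell$ and $m'\cdot\nabla p_\ell$ are $O(\ell^{2\alpha-1})$ in $L^1_{\rm loc}$. The terms containing $e(\nu_\ell)$ cancel in the combination
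$$\operatorname{div}(p_\ell m'-p'_\ell m)=(p_\ell h'_\ell-p'_\ell h_\ell)\cdot\nu_\ell+O(\ell^{2\alpha-1}).$$
As $\ell\to0$, the left side tends to zero in distributions. Therefore $p\,h'\cdot\nu=p'\,h\cdot\nu$ a.e. Choose $h'=\nu$ and a nonzero $h\perp\nu$. Then $p=0$, which contradicts $\operatorname{div}(pS)=h$. □

**Remark 5.2.** The exponents $1/24\le\alpha\le1/2$ remain undecided. For general rank-one designs in space, Corollary 4.8 bounds the loss but does not identify the relaxation.

## A Appendix

We prove Proposition 4.2. For dyadic $r$, let $\mathcal Q_r$ be the family of open dyadic cubes of side $r$ contained in $\Omega$. Let $P_r\sigma$ equal the mean of $\sigma$ on each of these cubes, and zero elsewhere. For small $r$,
$$\|\sigma-P_r\sigma\|\le Cr^{1/4}\|\sigma\|_X. \tag{6}$$
Indeed, on every dyadic cube $Q$ of side $r$,
$$\int_Q|\sigma-P_r\sigma|^2\le Cr^{1/2}\int_Q\int_{3Q}\frac{|\sigma(x)-\sigma(y)|^2}{|x-y|^{7/2}}\,dy\,dx .$$
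For interior cubes this follows from Jensen's inequality. For cubes meeting $\partial\Omega$ it holds because $\sigma$ vanishes on a fixed fraction of $3Q$. Summation gives (6).

The next lemma describes one step of the iteration.

**Lemma A.1.** *For $W>0$ there are $C_0\ge1$ and $\eta_0\in(0,1)$ with the following property. Let $0<\eta\le\eta_0$ and $0<\delta\le1$, let $\epsilon\le1/2$ be a power of two, and put*
$$K=C_0\eta^{-C_0},\qquad r=\epsilon^4,\qquad\ell=\epsilon^6.$$
*Let $w$ be $L$-Lipschitz with $|w|\le W$. There is a smooth $\tilde w$ with $|\tilde w|\le2\delta$ and $|\nabla\tilde w|\le K\delta/\ell$ such that for every $\sigma\in L^2(\Omega;\mathbb S^3)$ some $Z\in\mathcal Z$, supported in the cubes of $\mathcal Q_r$, satisfies*
$$\|Z\|\le(C_0\eta^{1/2}+K\epsilon)\|\sigma\|+KR, \tag{7}$$
$$\|\nabla Z\|\le K\ell^{-1}(\|\sigma\|+R), \tag{8}$$
$$D(\sigma+Z,w+\tilde w)\le\|\sigma-P_r\sigma\|+K(\epsilon+rL)(\|\sigma\|+R). \tag{9}$$
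*Here $R=\delta^{-2}\big(D(\sigma,w)+rL\|\sigma\|\big)$.*

*Proof.* Below, $C$ depends only on $W$, and $K$ denotes bounds of the form $C\eta^{-C}$.

*The pipes.* Let $z_0=0$, and let $z_1,\dots,z_5$ be $(\pm1,0)$, $(0,\pm1)$ and $(1,1)$. No nonzero quadratic polynomial vanishes at these six points. Hence the matrices $(z_j,1)^{\otimes2}$ form a basis of $\mathbb S^3$.

On $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, choose $a_1,\dots,a_5$ such that, for $i\ne j$, the point $a_i-a_j$ avoids the closed curve $\mathbb R(z_i-z_j)$. The five points $a_j+sz_j$ then stay a fixed distance apart for all $s\in\mathbb R$. Let $4\eta_0$ be smaller than this distance.

For $j\ge1$, choose a smooth $m_j$ with mean one, supported in the disc of radius $\eta$ about $a_j$. Choose a cutoff $0\le\zeta_j\le1$ equal to one on that disc and supported in the disc of radius $2\eta$.

The $3\eta$-neighborhood of the five closed curves $a_j+\mathbb Rz_j$ has area $O(\eta)$. Hence, for small $\eta_0$, there is a smooth $m_0$ with mean one that vanishes on their $2\eta$-neighborhood and satisfies
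$$\|m_0-1\|_{L^2(\mathbb T^2)}\le C\eta^{1/2}.$$
Solve $\Delta\psi_j=m_j-1$ on $\mathbb T^2$ with mean zero. With standard cutoffs, all these functions have $C^3$-norm at most $K$.

*The perturbation.* Let $Q\in\mathcal Q_r$, and let $w_Q$ be the value of $w$ at its center. Let $Q'$ consist of the points of $Q$ at distance more than $\ell$ from $\partial Q$, so that $|Q\setminus Q'|\le6\epsilon^2|Q|$. Take a cutoff $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$, $\chi=1$ on $Q'$, and $|\nabla^i\chi|\le C\ell^{-i}$ for $i\le3$. Writing $x=(x',x_3)$, define on $Q$
$$d_j=(w_Q+\delta z_j,1),\qquad y_j=\frac{x'-(w_Q+\delta z_j)x_3}{\ell},\qquad\tilde w=\delta\chi\sum_{j=1}^5\zeta_j(y_j)z_j .$$
Outside the cubes put $\tilde w=0$.

We have $y_j=y_0-sz_j$ with $s=\delta x_3/\ell$. Therefore at most one of $m_0(y_0),\zeta_1(y_1),\dots,\zeta_5(y_5)$ is nonzero at any point. This gives the bounds on $\tilde w$. It also shows that
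$$\tilde w=\delta z_j\quad\text{on }Q'\cap\{m_j(y_j)\ne0\},\qquad j=0,\dots,5. \tag{10}$$

*The self-stress.* Expand $P_r\sigma=\sum_{j=0}^5c_jd_j^{\otimes2}$ on each cube. By Jensen's inequality and $|w-w_Q|\le rL$, the component of $P_r\sigma$ orthogonal to $d_0^{\otimes2}$ has $L^2$-norm at most $D(\sigma,w)+CrL\|\sigma\|$. The linear map $(z,t)\mapsto(\delta z+tw_Q,t)$ sends $(z_j,1)$ to $d_j$, and its inverse has norm at most $C/\delta$. Hence
$$\|c_0\|\le\|\sigma\|+CR,\qquad\|c_j\|\le CR\quad(j\ge1).$$
On $Q$ set
$$Z=\sum_{j=0}^5c_j\sum_{i=1}^2\mathcal A_{d_j,e_i}\big(\ell^2\chi\,\psi_j(y_j)\big).$$
Then $|Z|+\ell|\nabla Z|\le K\sum_j|c_j|$, which proves (8).

Since $\partial_{d_j}y_j=0$, on $Q'$ we have
$$Z=\sum_jc_j\big(m_j(y_j)-1\big)d_j^{\otimes2},\qquad P_r\sigma+Z=\sum_jc_jm_j(y_j)\,d_j^{\otimes2}.$$
As $r/\ell$ is an integer, each horizontal section of $Q$ consists of full periods. The mean of $(m_0(y_0)-1)^2$ over $Q$ is therefore at most $C\eta$. Together with the pointwise bound on $Q\setminus Q'$, this proves (7).

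By (10), the distance of $P_r\sigma+Z$ from $\mathbb R(w+\tilde w,1)^{\otimes2}$ is at most $KrL\sum_j|c_j|$ on $Q'$. On $Q\setminus Q'$ it is at most $K\sum_j|c_j|$, and outside the cubes it is zero. This proves (9). □

*Proof of Proposition 4.2.* Take the constants of Lemma A.1 for the bound $W+4$. Fix $\beta\in(6\alpha,1/4)$ and put $\kappa=(1-4\beta)/8$. Choose $\eta\le\eta_0$ with $4C_0\eta^{1/2}\le\gamma$, and set
$$\eta_k=4^{-k}\eta,\qquad K_k=C_0\eta_k^{-C_0},\qquad C_{W,\gamma}=2K_1.$$
For a dyadic $\epsilon_1$ to be chosen, put
$$\epsilon_{k+1}=\epsilon_k^2,\qquad\delta_1=1,\qquad\delta_k=\epsilon_k^\beta\quad(k\ge2).$$
Let $M_0\ge1$ bound $\mathcal B$ in $X$, and put $M=(3+2K_1)M_0+1$.

The $K_k$ grow geometrically, whereas the $\epsilon_k$ decay doubly exponentially. Thus, for fixed $a,b>0$, we have $\sum_kK_k^a\epsilon_k^b\to0$ as $\epsilon_1\to0$. All the smallness requirements below can therefore be met by one choice of $\epsilon_1$, independent of $k$ and of $\sigma\in\mathcal B$. In particular, we may assume $\sum_k\delta_k\le2$.

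Starting from $w_1$ and $\sigma_1=\sigma$, apply Lemma A.1 repeatedly to obtain
$$w_{k+1}=w_k+\tilde w_k,\qquad\sigma_{k+1}=\sigma_k+Z_k.$$
The fields $w_k$ are bounded by $W+4$ and do not depend on $\sigma$. By interpolation, $\|\tilde w_k\|_{C^\alpha}\le CK_k\epsilon_k^{\beta-6\alpha}$ for $k\ge2$. Hence $w_k$ converges in $C^\alpha$ to a field $w$.

Write $r_k,\ell_k,L_k,R_k$ for the quantities at step $k$, and let $D_1=D(\sigma,w_1)$. For small $\epsilon_1$ we have $R_1\le D_1+\epsilon_1^{2\kappa}$. We claim that, for $k\ge2$,
$$\|\sigma_k-\sigma\|\le\gamma(1+\|\sigma\|)+2K_1D_1,\qquad R_k\le\epsilon_k^{2\kappa}. \tag{11}$$
Let $k\ge1$, and assume (11) for the indices $2,\dots,k$. Then $\|\sigma_i\|+R_i\le M$ for $i\le k$.

We may assume $K_i\epsilon_i\le C_0\eta_i^{1/2}$ and $\sum_iK_i\epsilon_i^{2\kappa}\le\gamma/2$. By (7), the sum $s_k=\sum_{i\le k}\|Z_i\|$ satisfies
$$s_k\le\frac\gamma2\big(\|\sigma\|+s_k\big)+K_1D_1+\frac\gamma2 .$$
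Thus $s_k\le\gamma(1+\|\sigma\|)+2K_1D_1$. This proves the first inequality in (11) for $k+1$, and it gives $\|\sigma_{k+1}\|\le M$.

For $j<i$ we have $r_i/\ell_j\le\epsilon_i$, and each cube of $\mathcal Q_{r_j}$ is tiled by cubes of $\mathcal Q_{r_i}$. The bound on $\nabla\tilde w_j$, together with (6), (8) and the Poincaré inequality, gives for $i\le k+1$
$$r_iL_i\le r_iL_1+\epsilon_i\sum_{j<i}K_j\le\epsilon_i^{1-\kappa},$$
$$\|\sigma_i-P_{r_i}\sigma_i\|\le C\epsilon_i\Big(M_0+M\sum_{j<i}K_j\Big)\le\epsilon_i^{1-\kappa}.$$
Now (9) yields
$$D(\sigma_{k+1},w_{k+1})\le(1+2K_kM)\,\epsilon_k^{1-\kappa}\le\epsilon_k^{1-2\kappa}=\epsilon_{k+1}^{1/2-\kappa}.$$
Since $1/2-2\beta=4\kappa$, it follows that $R_{k+1}\le(1+M)\epsilon_{k+1}^{3\kappa}\le\epsilon_{k+1}^{2\kappa}$. This completes the induction.

The sums $s_k$ are bounded, so $\sigma_k$ converges in $L^2$ to some $\hat\sigma\in\sigma+\overline{\mathcal Z}$. By (11), $\hat\sigma$ satisfies the asserted estimate. Since $w_k\to w$ uniformly, $D(\hat\sigma,w)=\lim D(\sigma_k,w_k)=0$. □

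## B Appendix

We prove Lemma 4.3. Let $H^s_{\overline\Omega}$ be the space of distributions in $H^s(\mathbb R^3)$ supported in $\overline\Omega$. It is the dual of $H^{-s}(\Omega)$. We use Bogovskiĭ's theorem in the form given by Costabel and McIntosh [6, Theorem 1.1 and Section 4]: for every real $s$, each element of $H^s_{\overline\Omega}$ with integral zero is the divergence of a field in $H^{s+1}_{\overline\Omega}$, with a corresponding norm bound.

*Proof.* Let $F\in(H^{-3/4}_{\overline\Omega})^3$ have norm one. A rigid motion vanishing on $\Gamma_0$ is zero. We can therefore add to $F$ a functional $u\mapsto\int_{\Gamma_0}g\cdot u$, with $g$ a rigid motion, so that the sum annihilates all rigid motions. By the trace theorem the sum has bounded norm, and it agrees with $F$ on $\mathcal V$. Denote it again by $F$.

Using the summation convention, write $F_i=-\partial_jA_{ij}$ with $A_{ij}\in H^{1/4}_{\overline\Omega}$. Since $F$ annihilates infinitesimal rotations, the skew part of $A$ has integral zero. Thus
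$$\tfrac12(A_{ij}-A_{ji})=\partial_kB_{ijk},\qquad B_{ijk}=-B_{jik}\in H^{5/4}_{\overline\Omega}.$$
The classical symmetrization
$$\sigma_{ij}=A_{ij}-\partial_k(B_{ijk}-B_{ikj}-B_{jki})$$
gives a symmetric field. It has the same divergence as $A$, because the bracket is skew in $j$ and $k$. Hence $\|\sigma\|_X\le C$ and $F(u)=\int_\Omega\langle\sigma,e(u)\rangle$ for $u\in\mathcal V$. Taking the supremum over $F$ proves the lemma. □
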